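\documentclass[12pt,centertags,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\mathrm d}
\newcommand{\Fa}{F^{(1)}}
\newcommand{\Fb}{F^{(2)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
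\newcommand{\ucox}{u^{\mathrm{cox}}}

\begin{document}

\title[Optimal reinsurance at equal intensity law]{Optimal reinsurance at equal intensity law: when an insurer prefers self-exciting to externally-exciting risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two portfolios whose claim intensities have the same law. One is excited by its own claims, the other by outside losses. Premiums are proportional to the intensity, with time-independent loadings, and reinsurance is chosen dynamically. For exponential utility, light-tailed claims and zero interest, the ranking depends only on the maximal adjustment coefficient $R^*$ of the Cram\'er--Lundberg model. Self-excitation is weakly preferred if the risk aversion is at most $R^*$, and external excitation if it is at least $R^*$. This holds for every intensity that increases with the history and grows at most linearly. For ordered treaties and finite value, the same threshold decides whether self-excitation lowers or raises the demand for reinsurance. In the dynamic contagion model, with any interest rate $r\ge0$, we obtain a necessary and sufficient condition for the monotonicity of the value function studied by Ceci and Cretarola. Finally, we treat smooth concave utilities, for linear Hawkes claims with a general kernel, zero interest and per-claim contracts of free shape. Under an integrability condition, self-excitation is weakly preferred if the optimized Cram\'er--Lundberg generator of the utility decreases with wealth, and external excitation if it increases. If reinsurance is loaded and claims can be arbitrarily small, these conditions are also necessary for the ranking to hold in all such models.
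\end{abstract}

\maketitle

\section{Introduction}

\noindent Insurance claims may cluster because one claim provokes another, or because outside events raise the frequency of all claims. The first mechanism is described by the process of \citet{Hawkes} and the second by a Cox process. The dynamic contagion process of \citet{DZ} contains both. Reinsurance for this process has been studied under mean-variance criteria by \citet{CLL} and \citet{ST}, and under exponential utility and partial information by \citet{BCCS}. \citet{Wu} solve the exponential utility problem in closed form for a purely self-exciting model. \citet{BDS} find the best static contract for marked Hawkes claims under a mean-variance criterion and flat premiums. General kernels make the control problem path-dependent; see \citet{KT} for Markov approximations.

Our starting point is \citet{CC}, who ask how the two kinds of excitation compare for an insurer with exponential utility. For proportional and limited excess-of-loss treaties priced by the expected value principle, they prove that self-excitation increases the demand for reinsurance, provided that the value function increases with the intensity. They give a sufficient condition for this monotonicity, to be checked along every admissible strategy. They also remark, as did \citet{CLL}, that the insurer need not always become more conservative. Their benchmark is obtained by deleting the self-exciting term, which also makes the intensity smaller and less volatile. Comparisons in the strength of the excitation, such as that of \citet{LW} for an exit problem, change the law of the intensity as well.

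In this work we keep that law fixed and ask: \emph{is the insurer worse off when the events that excite the intensity are her own claims?} The alternative is a portfolio whose intensity is driven, by the same rule, by the losses of a statistically identical outside portfolio. Its claims form a Cox process, and its premium income and expected losses are distributed as in the self-exciting portfolio. This is the decoupled version of the claim process in the sense of \citet{dlPG}. One has to fix the law of the observed intensity, and not that of the claims, because an exponential Hawkes process is itself a Cox process with a hidden rate \citep{Petrillo}. To our knowledge the question has not been considered before.

Under the premium principles of \citet{CC}, a rise in intensity is a rise in the volume of business. A self-exciting portfolio therefore gains business just after a loss, and this is a hedge whenever additional business is worth more to a poorer insurer. We identify when this happens, and show that the answer does not depend on the contagion mechanism.

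For exponential utility with risk aversion $\eta$, interest rate $r$ and horizon $T$, let $R^*$ be the maximal adjustment coefficient of the Cram\'er--Lundberg model. Theorem \ref{T:exp} shows that self-excitation is weakly preferred if $\eta e^{rT}\le R^*$, and that for ordered treaties it then \emph{lowers} the demand for reinsurance. If $\eta\ge R^*$, both conclusions are reversed, the second as long as the value is finite. The intensity may be any increasing functional of the history with linear growth, so no Markov or affine structure is needed. In the dynamic contagion model, the monotonicity hypothesis of \citet{CC} holds if and only if $\eta\ge R^*$ (Proposition \ref{P:dcp}). With time-independent loadings, their comparison thus applies only to an insurer who would be at least as well off writing no business.

Theorem \ref{T:gen} treats general smooth concave utilities $f$, for linear Hawkes claims, zero interest and contracts of free shape, under an integrability condition. Let $\Gamma$ be the Cram\'er--Lundberg generator applied to $f$ and maximized over contracts. If $\Gamma$ decreases, self-excitation is weakly preferred, and if $\Gamma$ increases, external excitation is. Under a mild nondegeneracy condition, no other utility ranks the two portfolios in the same way in all models. Sufficient conditions compare adjustment coefficients with the absolute \emph{prudence} $-f'''/f''$ of \citet{Kimball} (Corollary \ref{C:prud}).

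The link between $R^*$ and exponential utility in the classical model is known \citep{Waters,GC}, and the hedging effect is of the kind described by \citet{Merton}. We also use operational time \citep{Grandell}, Lindeberg's replacement scheme and monotone comparative statics \citep{Topkis}. The main new tool is an exchange of reinsurance strategies between two insurers with different horizons (Lemma \ref{L:exch}). It needs no regularity of the value function.

Sections \ref{S:model} and \ref{S:problem} describe the two portfolios and the control problem. Section \ref{S:HJB} constructs a monotone solution of the Hamilton-Jacobi-Bellman (HJB) equation, and Section \ref{S:exp} derives the comparison for exponential utility. Section \ref{S:gen} deals with general utilities. Two technical proofs are given in Appendix \ref{S:app}.

\section{The mathematical framework}\label{S:model}

\noindent Fix $T>0$, $\rho\ge0$ and probability measures $\Fa,\Fb$ on $(0,\infty)$. A \emph{history} $\omega$ is a finite counting measure on $[0,T]\times(0,\infty)\times\{1,2\}$. An atom $(s,z,1)$ is an exciting loss of size $z$ at time $s$, and an atom $(s,z,2)$ is a shock. Histories are ordered as measures, and $\emptyset$ is the empty history. Let $\cS$ be the set of pairs $(t,\omega)$ such that $\omega$ has no atom after time $t$.

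\begin{assumption}\label{A:rule}
The Borel function $\lambda:\cS\to(0,\infty)$ is nondecreasing in $\omega$, and
\[
\lambda(t,\omega)\le K\Big(1+\sum_{(s,z,i)\in\omega}\varpi_i(z)\Big)
\]
for a constant $K$ and Borel functions $\varpi_i\ge1$. Moreover, $\int\varpi_2\,\ud\Fb<\infty$, and $\int e^{az}\varpi_1(z)\Fa(\ud z)<\infty$ for every $a>0$.
\end{assumption}

\noindent This assumption is in force throughout.

\begin{example}\label{E:dcp}
The dynamic contagion model of \citet{CC} is
\begin{equation}\label{dcp}
\lambda(t,\omega)=\beta+(\lambda_0-\beta)e^{-\alpha t}+\sum_{(s,z,1)\in\omega}e^{-\alpha(t-s)}\ell(z)+\sum_{(s,z,2)\in\omega}e^{-\alpha(t-s)}z,
\end{equation}
with $\alpha,\beta,\lambda_0>0$ and $\ell\ge0$. As in their Assumption 3.5(i), we suppose that $z$ and $\ell(z)$ have all exponential moments under $\Fa$, and that $z$ has all exponential moments under $\Fb$. Assumption \ref{A:rule} then holds. It still holds if the exponential kernels are replaced by bounded nonnegative ones, and if a positive nondecreasing function of linear growth is applied to the right-hand side.
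\end{example}

Let $m^{(1)}(\ud t,\ud z)$ and $m^{(2)}(\ud t,\ud z)$ be the random measures of exciting losses and of shocks, and let $\omega_t$ be their history up to time $t$. They have no common jump times, and their compensators are
\[
\lambda_t\Fa(\ud z)\ud t\quad\text{and}\quad\rho\Fb(\ud z)\ud t,\qquad\text{where }\lambda_t=\lambda(t,\omega_{t-}).
\]
We write $\Lambda_t=\int_0^t\lambda_s\ud s$, and denote the measure of the insurer's claims by $m$.

\begin{definition}
In the \emph{self-exciting model}, indexed by $p=1$, we set $m=m^{(1)}$. In the \emph{externally-exciting model}, indexed by $p=0$, the measure $m$ has compensator $\lambda_t\Fa(\ud z)\ud t$ and no jump time in common with $m^{(1)}$ or $m^{(2)}$. In both models the insurer observes the filtration generated by $m$, $m^{(1)}$ and $m^{(2)}$.
\end{definition}

Both models are constructed event by event, and their laws are determined by the compensators \citep{Jacod}. By Lemma \ref{L:mart} they do not explode and $\E[\Lambda_T]<\infty$. The process $(\lambda_t)$ has the same law in both. For $p=0$ the claims are Poisson conditionally on $(m^{(1)},m^{(2)})$.

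\section{Problem formulation}\label{S:problem}

\noindent Contracts are indexed by a compact metric space $U$. Under $u\in U$ the insurer retains $\Phi(z,u)\in[0,z]$ from a claim $z$, where $\Phi$ is Borel and continuous in $u$. The insurance and reinsurance premium rates are $c\lambda_t$ and $d(u)\lambda_t$, with $c\ge0$ and $d:U\to[0,\infty)$ continuous. This covers the expected value, variance and mean-variance principles of \citet[Example 3.8]{CC} when the loadings do not depend on time. A \emph{strategy} is any predictable $U$-valued process. With interest rate $r\ge0$, the wealth satisfies
\begin{equation}\label{wealth}
\ud X^u_t=\big[rX^u_t+(c-d(u_t))\lambda_t\big]\ud t-\int\Phi(z,u_t)\,m(\ud t,\ud z),\qquad X^u_0=x_0.
\end{equation}
For $\eta>0$ put $\eta_t=\eta e^{r(T-t)}$. Then $e^{-\eta X^u_T}=e^{-\eta_0x_0}\cE^u_T$, where
\[
\cE^u_t=\exp\Big(\int_0^t\eta_s(d(u_s)-c)\lambda_s\ud s+\int_0^t\!\!\int\eta_s\Phi(z,u_s)\,m(\ud s,\ud z)\Big).
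\]
Maximizing exponential utility in model $p$ amounts to finding
\[
V^p=\inf_u\E[\cE^u_T]\in[0,\infty].
\]
Smaller values are better, and $1$ is the value of writing no business.

\begin{remark}
We allow infinite expectations. Indeed, take $\ell>0$ constant in \eqref{dcp}. Each past exciting loss adds at least $\ell e^{-\alpha T}$ to the intensity, so the number of such losses dominates a negative binomial variable. Its exponential moments of large order are infinite. For this reason we do not use \citet[Proposition 3.6]{CC}, which asserts that the aggregate loss has all exponential moments.
\end{remark}

The Cram\'er--Lundberg model with unit intensity enters through
\begin{equation}\label{kappa}
k(a,u)=a(d(u)-c)+\int\big(e^{a\Phi(z,u)}-1\big)\Fa(\ud z),\qquad\kappa(a)=\inf_{u\in U}k(a,u).
\end{equation}

\begin{definition}\label{D:R}
The \emph{maximal adjustment coefficient} is $R^*=\sup\{a>0:\kappa(a)<0\}\in[0,\infty]$, with $\sup\emptyset=0$.
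\end{definition}

The function $\kappa$ is continuous and $\kappa(a)/a$ is nondecreasing. Hence $\kappa<0$ on $(0,R^*)$ and $\kappa\ge0$ on $[R^*,\infty)$, with $\kappa(R^*)=0$ if $R^*<\infty$. If null reinsurance is available at no cost and $c$ exceeds the mean claim, then $R^*>0$. We fix a Borel minimizer $\ucox(t)$ of $k(\eta_t,\cdot)$. It is the benchmark strategy of \citet{CC}.

\section{The Hamilton-Jacobi-Bellman equation}\label{S:HJB}

\noindent For a number $y$ and a function $b$ of the claim size, set
\[
H_p(t,u,y,b)=k(\eta_t,u)\,y+\int\big[1+p\big(e^{\eta_t\Phi(z,u)}-1\big)\big]\big(b(z)-y\big)\Fa(\ud z)
\]
and $H_p(t,y,b)=\inf_uH_p(t,u,y,b)$. For a function $\psi$ on $\cS$ and a state $(t,\omega)$, write $\psi^{(i)}(z)=\psi(t,\omega+\delta_{(t,z,i)})$ and
\[
\cH^u_p\psi=H_p(t,u,\psi,\psi^{(1)}),\qquad\cH_p\psi=\inf_u\cH_p^u\psi,\qquad\cD\psi=\rho\int(\psi^{(2)}-\psi)\,\ud\Fb.
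\]
The HJB equation on the space of histories is
\begin{equation}\label{HJB}
\psi(t,\omega)=1+\int_t^T\big[\lambda\,\cH_p\psi+\cD\psi\big](s,\omega)\,\ud s.
\end{equation}
In this section we assume that one of two regimes holds, and attach a sign to it:
\begin{equation}\label{regime}
\eta e^{rT}\le R^*\quad(\eps=-1),\qquad\text{or}\qquad\eta\ge R^*\quad(\eps=1).
\end{equation}
Thus $\eps\kappa(\eta_t)\ge0$ on $[0,T]$. Put $\gamma=1+\eta_0c$. The coefficient of $y$ in $H_p(t,u,y,b)$ is at least $-\gamma$, so
\begin{equation}\label{H1}
H_p(t,u,y,b)+\gamma y\ \text{ is nondecreasing in }(y,b)\text{ and vanishes at }(0,0).
\end{equation}
Moreover, $H_0(t,y,b)=\kappa(\eta_t)y+\int(b-y)\,\ud\Fa$ for $y\ge0$. It follows that
\begin{equation}\label{H2}
0\le\eps H_0(t,y,b)\le\eps H_1(t,y,b)\qquad\text{if }y\ge0\text{ and }\eps(b-y)\ge0.
\end{equation}

\begin{lemma}\label{L:mono}
For every integer $n\ge0$, equation \eqref{HJB} with $\lambda\wedge n$ in place of $\lambda$ has a unique bounded Borel solution $\varphi^p_n$. This solution is nonnegative, and $\eps\varphi^p_n(t,\omega)$ is nondecreasing in each of $\omega$, $p$ and $n$.
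\end{lemma}

\begin{proof}
Fix $N$ and put $M=N\gamma+\rho$. For $n\le N$ the equation is equivalent to $\psi=\mathcal T_{n,p}\psi$, where
\[
\mathcal T_{n,p}\psi(t,\omega)=e^{-M(T-t)}+\int_t^Te^{-M(s-t)}\big[M\psi+(\lambda\wedge n)\cH_p\psi+\cD\psi\big](s,\omega)\,\ud s.
\]
The infimum in $\cH_p$ can be taken over a countable dense set, so $\mathcal T_{n,p}$ acts on bounded Borel functions. The bracket is Lipschitz with respect to $\sup_\omega|\psi(s,\omega)|$. Hence $\mathcal T_{n,p}$ is a contraction for the norm $\sup e^{-q(T-t)}|\psi(t,\omega)|$ with $q$ large, and its iterates from $\psi\equiv1$ converge to the unique solution.

It suffices to show that the stated properties pass from a family $(\psi^p_n)_{n\le N}$ to its image. By \eqref{H1}, the bracket is a nondecreasing function of the arguments $(\psi,\psi^{(1)},\psi^{(2)})$ and vanishes at zero. This gives nonnegativity. Now let $(\omega,p,n)\le(\omega',p',n')$. Keep the arguments at their values for $(\omega,p,n)$, and replace $(\lambda(s,\omega)\wedge n,p)$ by $(\lambda(s,\omega')\wedge n',p')$. Since $\eps(\psi^{(1)}-\psi)\ge0$, \eqref{H2} shows that $\eps$ times the bracket does not decrease. Next replace the arguments by their values for $(\omega',p',n')$. Again $\eps$ times the bracket does not decrease.
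\end{proof}

Let $\varphi^p=\lim_n\varphi^p_n\in[0,\infty]$. Since $\varphi^p_0\equiv1$, we have
\begin{equation}\label{order}
\eps\le\eps\varphi^0\le\eps\varphi^1,\qquad\eps\varphi^p(t,\omega)\text{ is nondecreasing in }\omega.
\end{equation}
The next result is proved in Appendix \ref{S:app}.

\begin{theorem}[Verification Theorem]\label{T:ver}
Under \eqref{regime}, $\varphi^p(t,\omega)$ is the value of the problem started from $(t,\omega)$. In particular, $V^p=\varphi^p(0,\emptyset)$. There is a Borel map $u^*:\cS\to U$ that minimizes $\cH^u_p\varphi^p$ wherever $\varphi^p<\infty$. If $V^p<\infty$, then $u^*(t,\omega_{t-})$ is an optimal strategy for every such map.
\end{theorem}

\section{Comparison results for exponential utility}\label{S:exp}

\noindent We call the treaties \emph{ordered} if $U$ is a compact interval of $\overline\R$ and $\Phi$ is nondecreasing in $u$. Examples are proportional reinsurance, excess-of-loss reinsurance, and limited excess-of-loss reinsurance with fixed coverage.

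\begin{theorem}\label{T:exp}
Under Assumption \ref{A:rule} the following hold.
\begin{itemize}
\item[(i)] If $\eta e^{rT}\le R^*$, then $V^1\le V^0\le1$.
\item[(ii)] If $\eta\ge R^*$, then $1\le V^0\le V^1\le\infty$.
\item[(iii)] In both cases $\ucox$ is optimal in the externally-exciting model if $V^0<\infty$. If the treaties are ordered and $V^1<\infty$, the self-exciting model has an optimal strategy with $u^*_t\ge\ucox(t)$ for all $t$ in case (i), and with $u^*_t\le\ucox(t)$ for all $t$ in case (ii).
\end{itemize}
For $r=0$ the two cases cover every $\eta>0$, and $V^0=V^1=1$ when $\eta=R^*$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from \eqref{order} and Theorem \ref{T:ver}. For $p=0$ the control appears only in the term $k(\eta_t,u)\varphi^0$, which $\ucox(t)$ minimizes. For $p=1$ and $\varphi=\varphi^1$,
\[
\cH_1^u\varphi=k(\eta_t,u)\varphi+\int e^{\eta_t\Phi(z,u)}\big(\varphi^{(1)}(z)-\varphi\big)\Fa(\ud z).
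\]
In case (i) the integral is nonincreasing in $u$, by \eqref{order}. Replacing a minimizer $u^*$ by $u^*\vee\ucox$ increases neither term, so it gives another Borel minimizer. In case (ii) the integral is nondecreasing in $u$, and we use $u^*\wedge\ucox$.
\end{proof}

\subsection{The dynamic contagion model}
For Example \ref{E:dcp} we can also describe the strategy when $\eta<R^*<\eta e^{rT}$, and obtain strict inequalities. Write $\varphi^p(t,\lambda)$ for the value at time $t$ and intensity $\lambda$, so that $\varphi^1$ is the function $\varphi$ of \citet{CC}. The function $h_p(t,B)=H_p(t,1,e^{B\ell})$ is continuous, and locally Lipschitz in $B$. Let $B_p$ solve
\begin{equation}\label{ode}
B_p'=\alpha B_p-h_p(t,B_p),\qquad B_p(T)=0,
\end{equation}
on its maximal interval $I_p\subset[0,T]$. For $t\in I_p$,
\begin{equation}\label{affine}
\log\varphi^p(t,\lambda)=B_p(t)\lambda+\int_t^T\Big[\alpha\beta B_p(s)+\rho\int\big(e^{B_p(s)z}-1\big)\Fb(\ud z)\Big]\ud s,
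\end{equation}
and Borel minimizers of $H_p(s,\cdot,1,e^{B_p(s)\ell})$ are optimal. This is the usual affine formula; compare \citet{Wu}. It is verified at the end of the proof of Theorem \ref{T:ver}. What we need is the sign of $B_p$.

\begin{proposition}\label{P:dcp}
In Example \ref{E:dcp}, with any $r\ge0$, the following hold.
\begin{itemize}
\item[(a)] $\varphi^1(t,\cdot)$ is nondecreasing for every $t\in[0,T]$ if and only if $\eta\ge R^*$.
\item[(b)] If $\eta<R^*$, then $\{t\in I_1:B_1(t)<0\}$ is an interval that contains every $t\in[0,T)$ with $\eta_t\le R^*$. For ordered treaties, the optimal retention can be chosen at least $\ucox$ on this interval and at most $\ucox$ on the rest of $I_1$.
\item[(c)] Suppose that $\ell>0$ and $0\in I_1$. Suppose also that, for every $t$, $\kappa(\eta_t)\ne0$ and no minimizer $u$ of $k(\eta_t,\cdot)$ has $\Phi(\cdot,u)=0$ $\Fa$-a.e. Then the inequality between $V^0$ and $V^1$ in Theorem \ref{T:exp} is strict.
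\end{itemize}
\end{proposition}

\begin{proof}
Since $h_p(t,0)=\kappa(\eta_t)$, we can write \eqref{ode} as $-B_p'=\kappa(\eta_t)+q(t)B_p$ with $q$ locally bounded. Hence $B_p(t)$ has the sign of
\begin{equation}\label{sign}
\int_t^T\kappa(\eta_s)\exp\Big(-\int_s^Tq(v)\,\ud v\Big)\ud s.
\end{equation}
Let $\eta<R^*$. Then \eqref{sign} is negative if $t<T$ and $\eta_t\le R^*$. On this range $B_1\ge-\gamma T$, because $h_1\ge-\gamma$, so the solution does not blow up there. On the remaining part of $I_1$, \eqref{sign} is nonincreasing in $t$. This proves the first claim of (b). The second follows as in Theorem \ref{T:exp}(iii).

By (b) and \eqref{affine}, if $\eta<R^*$ then $\varphi^1(t,\cdot)$ is strictly decreasing for $t<T$ close to $T$. If $\eta\ge R^*$, it is nondecreasing by \eqref{order}, since raising the intensity by $z$ amounts to adding the atom $(t,z,2)$. This proves (a).

In (c), $\kappa(\eta_t)$ has a constant sign $\eps$, so \eqref{regime} holds and $\eps B_p(t)>0$ for $t<T$. For every $u$,
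\[
H_1(t,u,1,e^{B\ell})=h_0(t,B)+\big[k(\eta_t,u)-\kappa(\eta_t)\big]+\int\big(e^{\eta_t\Phi(z,u)}-1\big)\big(e^{B\ell(z)}-1\big)\Fa(\ud z).
\]
Take $u=\ucox(t)$ if $B<0$, and a minimizer of the left-hand side if $B>0$. In both cases $h_1-h_0$ has the strict sign of $B$. Linearizing the equation for $B_1-B_0$ as above gives $0<\eps B_0<\eps B_1$ for $t<T$. In particular $0\in I_0$, and \eqref{affine} yields $\eps(V^1-V^0)>0$.
\end{proof}

\begin{example}[Excess-of-loss reinsurance under the expected value principle]
Let $\Phi(z,u)=z\wedge u$, with safety loadings $0<\theta_I<\theta_R$ for the insurer and the reinsurer. Put $\bar F(z)=\Fa((z,\infty))$. Then $R^*$ is the unique root $a$ of
\[
\int_0^\infty\min\{e^{az},1+\theta_R\}\,\bar F(z)\,\ud z=(1+\theta_I)\int_0^\infty\bar F(z)\,\ud z.
\]
For constant $\ell$, optimal retentions in the two models are
\[
\ucox(t)=\frac{\log(1+\theta_R)}{\eta_t},\qquad u^*(t)=\frac{\big(\log(1+\theta_R)-\ell B_1(t)\big)^+}{\eta_t}.
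\]
If $\ell>0$ and $\eta e^{rT}<R^*$, the insurer strictly prefers the self-exciting portfolio, and $u^*(t)>\ucox(t)$ for all $t<T$.
\end{example}

\section{Comparison results for general utility}\label{S:gen}

\noindent For a general utility the wealth no longer factors out of the value function. We work with linear Hawkes claims, and replace the compact menu $U$ by contracts of free shape.

\begin{assumption}\label{A:gen}\leavevmode
\begin{itemize}
\item[(a)] We have $r=\rho=0$ and $\lambda(t,\omega)=\mu(t)+\sum_{(s,z,1)\in\omega}g(t-s,z)$. The Borel functions $\mu$ and $g$ are defined for all $t\ge0$, $\mu$ is bounded and bounded away from zero, and $0\le g(t,z)\le K\varpi_1(z)$.
\item[(b)] A contract is any Borel function $u$ with $u_M(z)\le u(z)\le z$, and $\Phi(z,u)=u(z)$. Here $u_M$ is a given Borel function with $0\le u_M(z)\le z$. The price is
\[
d(u)=\int\pi(z-u(z))\Fa(\ud z),\qquad\pi(y)=(1+\theta)y+\vartheta y^2,\qquad\theta,\vartheta\ge0.
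\]
\item[(c)] The utility $f\in C^2(\R)$ satisfies $f'>0>f''$ and $|f''(x)|\le Ke^{K|x|}$.
\end{itemize}
\end{assumption}

\noindent The choices $u_M=0$, $u_M(z)=(z-\beta_M)^+$ and $u_M(z)=z$ give unlimited cover, cover limited to $\beta_M$, and no reinsurance. Strategies are now predictable fields $u_t(z)$. We set
\[
v^p=\sup_u\E[f(X^u_T)],
\]
so larger values are better. Let $C_T=\int_0^T\!\int z\,m(\ud t,\ud z)$ and $\bar d=\int\pi\,\ud\Fa$. We require
\begin{equation}\label{int}
\E\big[f(x_0-C_T-\bar d\Lambda_T)\big]>-\infty\qquad\text{in both models}.
\end{equation}
Since $x_0-C_T-\bar d\Lambda_T\le X^u_t\le x_0+c\Lambda_T$, all the variables $f(X^u_t)$ then have a common integrable bound. Define
\[
\cA^uf(x)=(c-d(u))f'(x)+\int\big[f(x-u(z))-f(x)\big]\Fa(\ud z),\qquad\Gamma(x)=\sup_u\cA^uf(x).
\]
Thus $\Gamma(x)$ is the utility gained per unit of additional business at wealth $x$. It does not involve $\mu$, $g$ or $T$. The functions $\cA^uf$ and $(\cA^uf)'=\cA^uf'$ grow at most exponentially, uniformly in $u$. In particular $\Gamma$ is locally Lipschitz.

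\begin{theorem}\label{T:gen}
Let Assumption \ref{A:gen} hold.
\begin{itemize}
\item[(i)] Assume \eqref{int}. If $\Gamma$ is nonincreasing, then $v^1\ge v^0$. If $\Gamma$ is nondecreasing, then $v^1\le v^0$.
\item[(ii)] Assume that $\theta+\vartheta>0$ and that $\Fa((0,z))>0$ for all $z>0$. If $\Gamma$ fails to be nonincreasing (respectively, nondecreasing), there are $x_0\in\R$, $T>0$ and an intensity \eqref{dcp} with $\rho=0$ such that \eqref{int} holds and $v^1<v^0$ (respectively, $v^1>v^0$).
\end{itemize}
\end{theorem}

\noindent We prove (i) in the next three subsections, and (ii) in Appendix \ref{S:app}. In the proof of (i), $\eps\in\{-1,1\}$ is such that $\eps\Gamma$ is nondecreasing. The goal is $\eps(v^0-v^1)\ge0$.

\subsection{Operational time}
Put $M(t)=\int_0^t\mu(v)\,\ud v$ and $G(t,z)=\int_0^{t\vee0}g(v,z)\,\ud v$. Let $\xi=\{(s_j,z_j)\}$ be a locally finite configuration with $0<s_1<s_2<\cdots$. Define $t_1<t_2<\cdots$ recursively, and then $\Lambda^\xi$, by
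\[
M(t_j)+\sum_{i<j}G(t_j-t_i,z_i)=s_j,\qquad\Lambda^\xi_t=M(t)+\sum_jG(t-t_j,z_j).
\]
Then $\Lambda^\xi$ is strictly increasing where it is finite, and $\Lambda^\xi_{t_j}=s_j$. We call $\tau(\xi)=\Lambda^\xi_T$ the \emph{horizon} of $\xi$.

\begin{lemma}\label{L:hor}
(a) If $\xi\subset\xi'$, then $\tau(\xi)\le\tau(\xi')$. (b) If $\xi$ and $\xi'$ agree on $[0,s]$ and $\tau(\xi)\le s$, then $\tau(\xi')=\tau(\xi)$. In particular, $\tau$ is a stopping time.
\end{lemma}

\begin{proof}
(a) Let $t_j'$ be the time that $\xi'$ assigns to the point $(s_j,z_j)$ of $\xi$. If $t_i'\le t_i$ for all $i<j$, then $\Lambda^{\xi'}_{t_j}\ge s_j=\Lambda^{\xi'}_{t'_j}$, so $t_j'\le t_j$. By induction this holds for all $j$, and $\Lambda^{\xi'}\ge\Lambda^\xi$.

(b) The points of $\xi$ after $s$ have $t_j>T$. Hence $\tau(\xi)=M(T)+\sum_{s_j\le s}G(T-t_j,z_j)\le s$. By the recursion, the points of $\xi'$ after $s$ are also assigned times beyond $T$.
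\end{proof}

Let $\xi$ be a Poisson configuration with intensity $\ud s\,\Fa(\ud z)$. The gaps $s_j-s_{j-1}$ are independent standard exponential variables. Therefore the points $(t_j,z_j)$ with $t_j\le T$ realize $m^{(1)}$, and $\Lambda=\Lambda^\xi$. On the scale $s=\Lambda_t$, the claims are the points of $\xi$ if $p=1$, and those of an independent copy of $\xi$ if $p=0$. Call their measure $\bar m$. Equation \eqref{wealth} becomes
\begin{equation}\label{CL}
\ud X_s=(c-d(u_s))\,\ud s-\int u_s(z)\,\bar m(\ud s,\ud z).
\end{equation}
A strategy is a Borel function of $z$, the current time and the strict past. These data determine each other on the two scales. Hence
\begin{equation}\label{op}
v^p=\sup_u\E\big[f(X_{\tau(\xi)})\big].
\end{equation}
Both problems are thus Cram\'er--Lundberg problems with a random horizon of the same law. The horizon increases with the claims if $p=1$, and is independent of them if $p=0$.

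\subsection{Exchanging strategies}
We parametrize a contract by the wealth $w=x-u(z)$ left after a claim. For $w\in I(x,z)=[x-z,x-u_M(z)]$, put
\[
J(x,w,z)=f(w)-f'(x)\pi(z-x+w).
\]
Then $\cA^uf(x)=cf'(x)-f(x)+\int J(x,x-u(z),z)\Fa(\ud z)$. The function $J$ is strictly concave in $w$. Its maximizer $w^x(z)$ on $I(x,z)$ is continuous in $x$ and Borel in $z$. The \emph{myopic contract} $u^x=x-w^x$ attains $\Gamma(x)$. Since $f'$ and $\pi'$ are positive, $f'$ decreases and $\pi'$ does not,
\begin{equation}\label{incdiff}
\partial_wJ=f'(w)-f'(x)\pi'(z-x+w)\quad\text{is nondecreasing in }x.
\end{equation}
It follows that $w^x(z)$ is nondecreasing in $x$. Indeed, suppose that $x<y$ and $w^y<w^x$. Both points then lie in both intervals, and \eqref{incdiff} gives the contradiction
\[
0<J(x,w^x,z)-J(x,w^y,z)\le J(y,w^x,z)-J(y,w^y,z)<0.
\]

\begin{lemma}\label{L:point}
Let $\eps(y-x)\ge0$ and let $u$ be a contract. Define $\tilde u=\Psi(x,y,u)$ by
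\[
y-\tilde u(z)=\begin{cases}w^y(z)\vee(x-u(z))&\text{if }\eps=1,\\ w^y(z)\wedge(x-u(z))&\text{if }\eps=-1.\end{cases}
\]
Then $\tilde u$ is a contract and $\cA^{\tilde u}f(y)\ge\cA^uf(x)$.
\end{lemma}

\begin{proof}
Fix $z$, and put $w=x-u(z)$ and $\tilde w=y-\tilde u(z)$. We claim that $\tilde w\in I(y,z)$ and
\[
J(y,w^y,z)-J(y,\tilde w,z)\le J(x,w^x,z)-J(x,w,z).
\]
This is clear if $\tilde w=w^y$. Otherwise $\tilde w=w$, and $w^y$ lies between $w^x$ and $w$, so $w^y\in I(x,z)$. Also $w\in I(y,z)$: we have $w^y<w\le y-u_M(z)$ if $\eps=1$, and $y-z\le w<w^y$ if $\eps=-1$. By \eqref{incdiff}, the left-hand side is at most $J(x,w^y,z)-J(x,w,z)$, and the claim follows. Integrating in $z$ gives
\[
\Gamma(y)-\cA^{\tilde u}f(y)\le\Gamma(x)-\cA^uf(x).
\]
Finally, $\Gamma(y)\ge\Gamma(x)$ because $\eps\Gamma$ is nondecreasing.
\end{proof}

The next lemma says that the longer of two horizons should go to the richer insurer if $\eps=1$, and to the poorer one if $\eps=-1$. It holds in any filtration.

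\begin{lemma}\label{L:exch}
Let $S\le\sigma\le\sigma^+$ be bounded stopping times, and let $\bar m$ have compensator $\ud s\,\Fa(\ud z)$ on $(S,\sigma^+]$. Let $X$ and $\hat X$ solve \eqref{CL} from time $S$ with strategies $u$ and $\hat u$. Suppose that $|X_S|$ and $|\hat X_S|$ have all exponential moments and that $\eps(\hat X_S-X_S)\ge0$. Then there are strategies whose wealth processes $Y$ and $\hat Y$, started from $Y_S=\hat X_S$ and $\hat Y_S=X_S$, satisfy
\[
\E\big[f(Y_{\sigma^+})+f(\hat Y_\sigma)\big]\ge\E\big[f(X_{\sigma^+})+f(\hat X_\sigma)\big].
\]
\end{lemma}

\begin{proof}
Put $\Delta=\eps(Y-X)$, and let $\zeta$ be the first time at which $\Delta=0$. After $\zeta$, the process $Y$ uses $u$ and so coincides with $X$. We define its contract $\tilde u$ up to $\zeta$ in two stages.

\emph{Step 1: the interval $(S,\sigma]$.} Up to $\zeta$, let
\[
\tilde u_s(z)=u_s(z)+\eps\min\big\{\eps(\hat u_s(z)-u_s(z)),\,\Delta_{s-}\big\}.
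\]
Between claims this defines $Y$ by a Lipschitz differential equation. A claim lowers $\Delta$ by at most $\Delta_{s-}$, so $\Delta\ge0$. On all of $(S,\sigma]$, let $\hat Y$ use $u+\hat u-\tilde u$. Both new retentions lie pointwise between $u$ and $\hat u$, so they are contracts.

The process $\eps(\hat X-Y)$ starts from $0$. Before $\zeta$ its drift is $\eps(d(\tilde u)-d(\hat u))$, which is nonnegative because $\eps\tilde u\le\eps\hat u$. It has no jump before $\zeta$, since a claim with $\tilde u_s(z)\ne\hat u_s(z)$ sends $\Delta$ to $0$. Therefore $Y$ always lies between $X$ and $\hat X$. Convexity of $\pi$ gives $d(\tilde u)+d(u+\hat u-\tilde u)\le d(u)+d(\hat u)$, so $Y+\hat Y\ge X+\hat X$. As $f$ is increasing and concave,
\begin{equation}\label{step1}
f(Y_\sigma)+f(\hat Y_\sigma)\ge f(Y_\sigma)+f(X_\sigma+\hat X_\sigma-Y_\sigma)\ge f(X_\sigma)+f(\hat X_\sigma).
\end{equation}

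\emph{Step 2: the interval $(\sigma,\sigma^+]$.} Up to $\zeta$, let $\tilde u_s=\Psi(X_{s-},Y_{s-},u_s)$. Between claims, $Y$ solves $\dot y=c-d(\Psi(X_s,y,u_s))$. The right-hand side, extended as a constant to $\eps(y-X_s)<0$, is bounded, measurable in $s$ and continuous in $y$. Since $y-\Psi(X_s,y,u_s)(z)$ is nondecreasing in $y$, it is also one-sided Lipschitz, with constant $\int\pi'\,\ud\Fa$. The equation therefore has a unique forward solution. This solution is the limit of the usual delayed approximations, so it is adapted.

By the definition of $\Psi$, claims preserve the inequality $\Delta\ge0$. Lemma \ref{L:point} gives $\cA^{\tilde u_s}f(Y_{s-})\ge\cA^{u_s}f(X_{s-})$ up to $\zeta$, and equality holds afterwards. Dynkin's formula applies, because $f$ and $f'$ grow at most exponentially and the total claim amount on a bounded interval has all exponential moments. It yields
\[
\E\big[f(Y_{\sigma^+})-f(Y_\sigma)\big]\ge\E\big[f(X_{\sigma^+})-f(X_\sigma)\big].
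\]
Adding the expectation of \eqref{step1} completes the proof.
\end{proof}

\subsection{Replacing one event at a time}

\begin{proof}[Proof of Theorem \ref{T:gen}(i)]
Let $(S_j,Z_j)_{j\ge1}$ be a Poisson configuration with intensity $2\,\ud s\,\Fa(\ud z)$, and attach independent fair coins $\iota_j\in\{0,1\}$ to its points. The claims are the points with $\iota_j=1$. Strategies may use the whole past of this marked process. For a stopping time $\sigma$, put $W(\sigma)=\sup_u\E[f(X_\sigma)]$, with $X$ given by \eqref{CL}. For $0\le n\le\infty$ let
\[
\xi_n=\{(S_j,Z_j):j\le n,\ \iota_j=1\}\cup\{(S_j,Z_j):j>n,\ \iota_j=0\}.
\]
By \eqref{op}, $v^0=W(\tau(\xi_0))$. Also $v^1=W(\tau(\xi_\infty))$. Indeed, the points with $\iota_j=0$ are then independent of both the claims and the horizon, and conditioning on them shows that observing them brings no gain.

Fix $\bar s>0$ and set $\tau_n=\tau(\xi_n)\wedge\bar s$. We shall prove that
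\begin{equation}\label{onestep}
\eps\big(W(\tau_{n-1})-W(\tau_n)\big)\ge0,\qquad1\le n<\infty.
\end{equation}
This is enough. We have $\tau_n=\tau_\infty$ on $\{S_{n+1}>\bar s\}$, and $f(X_s)$ has an integrable bound that is uniform in $u$ and $s\le\bar s$. Hence $W(\tau_n)\to W(\tau_\infty)$, and $\eps(W(\tau_0)-W(\tau_\infty))\ge0$. Letting $\bar s\to\infty$ and using the common bound given by \eqref{int}, we obtain $\eps(v^0-v^1)\ge0$.

Fix $n$. Let $\mathbb H$ be the filtration in which everything except the coin $\iota_n$ is observed. Put $\xi^\circ=\xi_n\setminus\{(S_n,Z_n)\}$ and
\[
\sigma=\tau(\xi^\circ)\wedge\bar s,\qquad\sigma^+=\tau\big(\xi^\circ\cup\{(S_n,Z_n)\}\big)\wedge\bar s,\qquad S=S_n\wedge\sigma.
\]
By Lemma \ref{L:hor}, these are $\mathbb H$-stopping times with $S\le\sigma\le\sigma^+$, and they coincide on $\{\sigma<S_n\}$. The pair $(\tau_n,\tau_{n-1})$ equals $(\sigma^+,\sigma)$ if $\iota_n=1$, and $(\sigma,\sigma^+)$ if $\iota_n=0$.

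Given a strategy, let $X^i$ be the wealth process obtained by setting $\iota_n=i$. Since $\iota_n$ is independent of $\mathbb H$,
\begin{equation}\label{split}
2\,\E[f(X_{\tau_n})]=\E\big[f(X^1_{\sigma^+})+f(X^0_\sigma)\big],\qquad2\,\E[f(X_{\tau_{n-1}})]=\E\big[f(X^0_{\sigma^+})+f(X^1_\sigma)\big].
\end{equation}
The two processes agree before $S_n$, and only $X^1$ pays a claim at $S_n$. So $X^1_S\le X^0_S$. On $(S,\sigma^+]$ both solve \eqref{CL} with $\mathbb H$-predictable strategies. They are driven there by the same claims, those with index $j>n$, whose $\mathbb H$-compensator is $\ud s\,\Fa(\ud z)$.

If $\eps=1$, apply Lemma \ref{L:exch} to $(X,\hat X)=(X^1,X^0)$. Keep the given strategy up to $S$. Then use the contracts of $Y$ on $(S,\sigma^+]$ if $\iota_n=0$, and those of $\hat Y$ on $(S,\sigma]$ if $\iota_n=1$. These intervals are empty unless $S=S_n$, so the new strategy is predictable. By \eqref{split}, its expected utility at $\tau_{n-1}$ is at least that of the given strategy at $\tau_n$. Thus $W(\tau_{n-1})\ge W(\tau_n)$.

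If $\eps=-1$, apply the lemma to $(X,\hat X)=(X^0,X^1)$, and follow $Y$ if $\iota_n=1$ and $\hat Y$ if $\iota_n=0$. This gives $W(\tau_n)\ge W(\tau_{n-1})$, and \eqref{onestep} is proved.
\end{proof}

\subsection{Prudence and adjustment coefficients}
Suppose that $c$ exceeds the mean claim. Let $R^*$ be as in Definition \ref{D:R}, for the contracts of Assumption \ref{A:gen}(b). Let $R_N\le R^*$ be the adjustment coefficient without reinsurance, that is, the positive root $a$ of $\int(e^{az}-1)\Fa(\ud z)=ac$.

\begin{corollary}\label{C:prud}
Let Assumption \ref{A:gen} and \eqref{int} hold, with $f\in C^3(\R)$ and $c$ larger than the mean claim.
\begin{itemize}
\item[(a)] If $-f'''/f''\le R_N$ on $\R$, then $v^1\ge v^0$.
\item[(b)] If $-f'''/f''\ge R^*$ on $\R$, then $v^1\le v^0$.
\end{itemize}
\end{corollary}

\begin{proof}
If $-f'''/f''\ge a>0$, then $-f''(x-y)\ge-f''(x)e^{ay}$ for $y\ge0$. Integrating in $y$ gives
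\begin{equation}\label{prud}
(\cA^uf)'(x)\ge-f''(x)\,k(a,u)/a.
\end{equation}
For $a=R^*$ the right-hand side is nonnegative for every $u$. Hence $\Gamma$ is nondecreasing, and (b) follows.

For (a), put $a=R_N$, so that \eqref{prud} is reversed. We have $f'(x)\ge-\int_x^\infty f''\ge-f''(x)/a$, and therefore $f'(x-y)\le e^{ay}f'(x)$ for $y\ge0$. If $u^x(z)<z$, the first-order condition for $w^x(z)$ gives
\[
\pi'(z-u^x(z))\le f'(x-u^x(z))/f'(x)\le e^{au^x(z)}.
\]
The convex function $y\mapsto e^{ay}+a\pi(z-y)$ is thus nondecreasing on $[u^x(z),z]$. So $k(a,u^x)$ is at most its value without reinsurance, which is $0$. Wherever $\Gamma$ is differentiable, $\Gamma'(x)=\cA^{u^x}f'(x)\le0$. Since $\Gamma$ is locally Lipschitz, it is nonincreasing.
\end{proof}

\begin{remark}
An insurance premium fixed in advance can be absorbed into $x_0$, which leaves $c=0$. Then $R^*=0$, and $\cA^uf'\ge0$ for every $f$ and $u$. Both theorems then favor external excitation. A preference for self-excitation can therefore arise only because the insurance premium follows the intensity.
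\end{remark}

\begin{remark}
Without reinsurance, Theorem \ref{T:gen}(i) extends to \eqref{dcp} with $\rho>0$: condition on the shocks and absorb them into $\mu$. With dynamic reinsurance this would reveal future shocks to the insurer, and we do not know whether the statement remains true. The proof also does not cover proportional treaties, since the contracts built in Lemma \ref{L:exch} are not proportional. For exponential utility, Theorem \ref{T:exp} has neither restriction.
\end{remark}

\appendix

\section{Technical proofs and auxiliary results}\label{S:app}

\noindent An \emph{event} is an atom of $m$, $m^{(1)}$ or $m^{(2)}$, counted once when $m=m^{(1)}$. Shocks have type $i=2$ and all other events have type $i=1$. Let $\nu$ be the compensator of the measure of all events. For a positive predictable field $\chi$ with $\int\chi\,\ud\nu<\infty$ a.s., put
\[
L_t=\Big(\prod_{\text{events up to }t}\chi\Big)\exp\Big(-\int_0^t\!\!\int(\chi-1)\,\ud\nu\Big).
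\]
This is a nonnegative local martingale, so $\E[L_T]\le1$.

\begin{lemma}\label{L:mart}
Suppose that $\chi\le\bar\chi_i(z)$ for events of type $i$, where $\int\bar\chi_i\varpi_i\,\ud F^{(i)}<\infty$. Then the point process with compensator $\chi\nu$ does not explode on $[0,T]$, and $\E[L_T]=1$. In particular the models themselves do not explode, and $\E[\Lambda_T]<\infty$.
\end{lemma}

\begin{proof}
Let $\tilde{\mathbf P}$ be the law of that point process, and let $T_n$ be the time of its $n$-th event. Let $\Sigma_t$ be $1$ plus the sum of $\varpi_i(z)$ over the events up to $t$. By Assumption \ref{A:rule}, there is a constant $K'$ such that
\[
\tilde\E[\Sigma_{t\wedge T_n}]\le1+K'\int_0^t\tilde\E[\Sigma_{s\wedge T_{n-1}}]\,\ud s.
\]
By induction, $\tilde\E[\Sigma_{t\wedge T_n}]\le e^{K't}$. Since $\varpi_i\ge1$, we get $\tilde{\mathbf P}(T_n\le T)\le e^{K'T}/n$. The case $\chi=1$ gives the last assertion. On paths with fewer than $n$ events, $L_T$ is the ratio of the two likelihoods \citep{Jacod}. Hence $\E[L_T\mathbf 1_{\{T_n>T\}}]=\tilde{\mathbf P}(T_n>T)\to1$.
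\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ver}]
We drop the index $p$ and start from $(0,\emptyset)$. The argument is the same for any initial state.

\emph{Step 1: a factorization.} Let $u$ be a strategy and let $\psi>0$ be Borel, with $\psi(T,\cdot)=1$. Suppose that, almost surely, $\psi(t,\omega_t)$ is finite and absolutely continuous between events, and that $\lambda\cH^{u_t}\psi$ and $\cD\psi$ are integrable along the path. At each event, $\cE^u_t\psi(t,\omega_t)$ is multiplied by a predictable factor $\chi$. It equals $e^{\eta_t\Phi(z,u_t)}$ at an atom of $m$ only, $\psi^{(i)}(z)/\psi$ at an atom of $m^{(i)}$ only, and the product of the two at a common atom. Taking logarithms, we find
\begin{equation}\label{fact}
\cE^u_T=\psi(0,\emptyset)\,L_T\exp\Big(\int_0^T\frac{\partial_t\psi+\lambda\cH^{u_t}\psi+\cD\psi}{\psi}(t,\omega_t)\,\ud t\Big).
\end{equation}

\emph{Step 2: selection.} Where $\varphi<\infty$, the function $\cH^u\varphi$ is Borel, and it is lower semicontinuous in $u$ by Fatou's lemma. A Borel function that is lower semicontinuous in a variable ranging over a compact metric space has a Borel minimizer \citep[Corollary 1]{BP}. This gives $u^*$.

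\emph{Step 3: the case $\eps=-1$.} Here $0\le\varphi_n\le1$. By \eqref{H1}, $\partial_t\varphi_n\le(\gamma\lambda+\rho)\varphi_n$, so
\[
\varphi(t,\omega)\ge\exp\Big(-\int_t^T(\gamma\lambda(s,\omega)+\rho)\,\ud s\Big)>0.
\]
By dominated convergence, $\varphi$ solves \eqref{HJB}. Take $\psi=\varphi$ in \eqref{fact}. Since $\varphi^{(i)}\le\varphi$, Lemma \ref{L:mart} applies with $\bar\chi_1(z)=e^{\eta_0z}$ and $\bar\chi_2=1$. The integrand in \eqref{fact} is nonnegative for every strategy and vanishes for $u^*$. Hence $\E[\cE^u_T]\ge\varphi(0,\emptyset)$, with equality for $u^*$.

\emph{Step 4: the case $\eps=1$.} Each $\varphi_n$ is bounded and at least $1$, so Lemma \ref{L:mart} applies to $\psi=\varphi_n$. By \eqref{H2},
\[
\partial_t\varphi_n+\lambda\cH^u\varphi_n+\cD\varphi_n\ge(\lambda-\lambda\wedge n)\cH\varphi_n\ge0.
\]
Thus $V\ge\varphi_n(0,\emptyset)$ for all $n$, and $V\ge\varphi(0,\emptyset)$. This settles the case $\varphi(0,\emptyset)=\infty$.

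Let $(t,\omega)$ be any state with $\varphi(t,\omega)<\infty$. Each $\varphi_n(\cdot,\omega)$ is nonincreasing, so $\varphi_n(s,\omega)\le\varphi(t,\omega)$ for $s\ge t$. By \eqref{H1}, the continuous functions $u\mapsto\cH^u\varphi_n+\gamma\varphi_n$ increase to $\cH^u\varphi+\gamma\varphi$. Since $U$ is compact, their minima converge as well. Likewise, $\cD\varphi_n+\rho\varphi_n$ increases to $\cD\varphi+\rho\varphi$. By monotone convergence, $\varphi(\cdot,\omega)$ satisfies \eqref{HJB} on $[t,T]$. In particular, $\lambda\cH\varphi$ and $\cD\varphi$ are integrable there. So the next event leads almost surely to another state at which $\varphi$ is finite.

If $\varphi(0,\emptyset)<\infty$, induction over the events now shows that \eqref{fact} applies to $\psi=\varphi$ and $u^*$, with zero integrand. Therefore $\E[\cE^{u^*}_T]=\varphi(0,\emptyset)\E[L_T]\le\varphi(0,\emptyset)$, which proves the theorem.

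Finally, consider Example \ref{E:dcp}, without assuming \eqref{regime}. By \eqref{ode}, the function given by \eqref{affine} solves \eqref{HJB} on $[t,T]\subset I_p$. With $b=\max_{[t,T]}|B_p|$, Lemma \ref{L:mart} applies with $\bar\chi_1(z)=e^{\eta_0z+b\ell(z)}$ and $\bar\chi_2(z)=e^{bz}$. As in Step 3, \eqref{fact} shows that this function is the value and that its minimizers are optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gen}(ii)]
Let $\eps\in\{-1,1\}$ and $a<b$ satisfy $\eps\Gamma(a)>\eps\Gamma(b)$. We construct a model with $\eps(v^1-v^0)>0$. Let $x_0$ be the smallest minimizer of $\eps\Gamma$ on $[a,b]$, and put $\bar z=x_0-a>0$ and $\Gamma_0=\Gamma-\Gamma(x_0)$. Then
\begin{equation}\label{local}
\eps\,\Gamma_0(x_0-y)>0\qquad\text{for }0<y<\bar z.
\end{equation}
Write $u^\circ=u^{x_0}$. We have $u^\circ(z)>0$ for all $z>0$, because $\partial_wJ(x_0,x_0,z)=f'(x_0)(1-\pi'(z))<0$. In \eqref{dcp} take $\alpha=\beta=\lambda_0=1$ and $\ell=\mathbf 1_{(0,\bar z)}$. We show that, as $T\to0$,
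\begin{equation}\label{expansion}
v^1-v^0=\frac{T^2}2\int\ell(z)\,\Gamma_0(x_0-u^\circ(z))\,\Fa(\ud z)+o(T^2).
\end{equation}
By \eqref{local} and $\Fa((0,\bar z))>0$, this proves the claim.

Let $N_t$ count all events up to $t$. Then $1\le\lambda_t\le1+N_{t-}$. The probability of exactly $j$ events by time $t$, with sizes in $\ud z_1\cdots\ud z_j$, is therefore at most $(2t)^j\prod_i\Fa(\ud z_i)$. Summing over $j$, we get for every $q>0$
\begin{equation}\label{tail}
\sup_{t\le T}\E\big[e^{q(C_t+N_t)}\mathbf 1_{\{N_t\ge2\}}\big]=O(T^2).
\end{equation}
For small $T$ this gives \eqref{int} and justifies Dynkin's formula, which we write as
\[
\E[f(X^u_T)]=f(x_0)+\Gamma(x_0)\E[\Lambda_T]+P_p(u)-Q_p(u),
\]
where
\[
P_p(u)=\E\int_0^T\lambda_t\Gamma_0(X^u_t)\,\ud t,\qquad Q_p(u)=\E\int_0^T\lambda_t\big[\Gamma-\cA^{u_t}f\big](X^u_t)\,\ud t\ge0.
\]
The first two terms depend neither on $p$ nor on $u$.

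Before the first event, a strategy is a deterministic family of contracts $\bar u_t$, and the wealth is $x_t=x_0+\int_0^t(c-d(\bar u_s))\,\ud s$. We split $P_p(u)$ according to $N_t$. If $N_t=0$, which has probability $1+O(T)$, then $\lambda_t=1$ and $\Gamma_0(x_t)=O(T)$. A single event that is a claim $(s,z)$ has probability $(1+O(T))\,\ud s\,\Fa(\ud z)$. It gives $\lambda_t=1+p\ell(z)+O(T)$ and $X^u_t=x_0-\bar u_s(z)+O(T)$. A single event that is not a claim contributes $O(T^3)$, and so does $\{N_t\ge2\}$, by \eqref{tail}. The function $\Gamma$ and its local Lipschitz constant grow at most exponentially. Hence, uniformly in $u$,
\begin{equation}\label{P}
P_p(u)=\int_0^T\Gamma_0(x_t)\,\ud t+\int_0^T(T-s)\int(1+p\ell(z))\,\Gamma_0(x_0-\bar u_s(z))\,\Fa(\ud z)\,\ud s+O(T^3).
\end{equation}
In particular, $P_p(u)=O(T^2)$ uniformly in $u$.

The myopic feedback strategy, which uses $u^x$ at wealth $x$, is well defined as in Step 2 of Lemma \ref{L:exch}. It has $Q_p=0$. For each $T$, let $u$ be either this strategy or any strategy within $T^3$ of optimal. In both cases $Q_p(u)=O(T^2)$. Restricting $Q_p$ to $\{N_t=0\}$ and using $x_t=x_0+O(T)$, we obtain
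\[
\int_0^1\!\!\int\big[J(x_0,x_0-u^\circ(z),z)-J(x_0,x_0-\bar u_{Ts}(z),z)\big]\Fa(\ud z)\,\ud s=O(T).
\]
The integrand is nonnegative and $J$ is strictly concave in $w$. Hence $\bar u_{Ts}(z)\to u^\circ(z)$ in $\ud s\otimes\Fa$-measure on $[0,1]\times(0,\infty)$. It follows that $x_t=x_0+t(c-d(u^\circ))+o(T)$ uniformly in $t\le T$. Dominated convergence in \eqref{P} gives
\[
P_p(u)=\int_0^T\Gamma_0\big(x_0+t(c-d(u^\circ))\big)\ud t+\frac{T^2}2\int(1+p\ell(z))\,\Gamma_0(x_0-u^\circ(z))\,\Fa(\ud z)+o(T^2).
\]
The myopic strategy bounds $v^p$ from below. A nearly optimal strategy, together with $Q_p\ge0$, bounds it from above. So $v^p-f(x_0)-\Gamma(x_0)\E[\Lambda_T]$ has the same expansion, and subtracting the two cases yields \eqref{expansion}.
\end{proof}

\end{document}
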